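# Minimax regression and feature selection guided by an arbitrary graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured elastic net of Slawski, zu Castell and Tutz [*Ann. Appl. Stat.* **4** (2010) 1056–1080] constrains regression coefficients to be sparse and to vary smoothly along a signed graph. We determine what such prior knowledge is worth. For every graph and every convex pairwise regularizer, we characterize the minimax error up to logarithmic factors and attain it in polynomial time. For orthogonal design, one estimator is near-minimax simultaneously for all symmetric norms and for feature selection. For Gaussian design with unknown, well-conditioned covariance, we obtain the minimax Euclidean error and sample size, including the cases of $p\gg n$ and of vanishing noise. The proofs rest on a traffic equilibrium on the feature graph. For the structured elastic net, we also give an explicit formula for the rate in terms of the heat kernel.

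## 1. Introduction

Our setting is the linear model
$$y=X\beta^*+\sigma\xi,\qquad \xi\sim N(0,I_n), \tag{1}$$
with $p\ge2$ features. When $p$ is large, estimation needs prior knowledge, usually expressed as a bound on a regularizer. The lasso [Tibshirani (1996)] bounds $\|\beta\|_1$. The elastic net [Zou and Hastie (2005)] adds $\|\beta\|_2^2$, and the fused lasso [Tibshirani et al. (2005)] adds absolute differences of neighboring coefficients. The structured elastic net of Slawski, zu Castell and Tutz (2010) [see also Li and Li (2008)] uses the constraint
$$\alpha\|\beta\|_1+(1-\alpha)\beta^\top\Lambda\beta\le s, \tag{2}$$
where $\Lambda$ is the Laplacian of a graph with signed weights. Its authors studied the estimator for fixed $p$ and left open what the structure term contributes. We take up the following form of their question. Given the graph, how well can any procedure estimate $\beta^*$ and select its features, and can an efficient procedure do as well?

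Upper bounds for regularizers like (2) are known under restricted eigenvalue or spectral conditions [Hebiri and van de Geer (2011), Li et al. (2020), Tran, Wei and Donnat (2022)]. Minimax rates have been published for a single total variation or Laplacian penalty on special graphs. These include grids [Hütter and Rigollet (2016), Sadhanala, Wang and Tibshirani (2016)], trees of bounded degree [Padilla et al. (2018)] and graphs with a prescribed spectrum [Kirichenko and van Zanten (2018)].

For a general convex constraint, the squared-error rate solves an entropy equation [Neykov (2023)], but the corresponding estimators search exponentially large nets. Efficient near-minimax estimators exist for intersections of ellipsoids and their matrix analogs [Juditsky and Nemirovski (2020)], for certain type-2 bodies [Neykov (2025)] and for symmetric norm balls [Neykov (2026)]. In general, the set (2) belongs to none of these classes. Moreover, Neykov (2025) gives evidence that no efficient method covers all convex sets.

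In this paper we answer the question, up to powers of $\log p$, for orthogonal and for well-conditioned Gaussian designs. Nothing is assumed about the graph. The answer holds for every sum of convex functions of the magnitudes of single coefficients and of signed differences, and each edge may carry its own function. In every case, the difficulty comes from disjoint bumps that are too weak to be detected individually and cheap enough to satisfy the constraint together.

Section 2 defines the regularizers and the bumps, and Section 3 states two deterministic properties. Section 4 contains the minimax theorems, and Section 5 treats computation. Section 6 evaluates the rate for (2), and Section 7 discusses the limitations. The proofs are collected in the Supplement.

## 2. Structured features

### 2.1. Pairwise regularizers

Let $E$ be the edge set of a finite graph on the features $\{1,\dots,p\}$. An edge $e$ joining $j$ and $j'$ has a sign $s_e\in\{-1,1\}$. Parallel edges and negative loops are allowed. Put
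$$\Omega(\beta)=\sum_{e\in E}\phi_e(|\nabla_e\beta|),\qquad \nabla_e\beta=\beta_j-s_e\beta_{j'},\qquad K=\{\beta:\Omega(\beta)\le1\}. \tag{3}$$
Each *potential* $\phi_e:[0,\infty)\to[0,\infty)$ is convex, vanishes at $0$ and is not identically zero.

A loop at $j$ has $\nabla_e\beta=2\beta_j$, so penalties on single coefficients are included. Linear potentials on loops and quadratic potentials on the other edges give (2). Linear potentials throughout give the fused lasso on a graph.

We write $L=\lceil\log_2p\rceil+2$. The Euclidean unit ball is $\mathbb B$, and $\mathbf 1_j$ is the $j$th coordinate vector. The ordered absolute entries of a vector $v$ are $v_{(1)}\ge\dots\ge v_{(p)}$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

### 2.2. Packings

A *$\sigma$-packing* is a vector $u=\sum_iu^i$ whose pieces $u^i$ have disjoint supports and satisfy
$$\|u^i\|_2\le\sigma\ \text{ for all } i,\qquad \sum_i\Omega(u^i)\le1 .$$
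An edge meets at most two of the supports. Convexity of the potentials therefore gives
$$\tfrac12\sum_i\eta_iu^i\in K\qquad\text{whenever all }|\eta_i|\le1. \tag{4}$$
Define
$$b_N(\sigma)=\max\{u_{(N)}: u\text{ is a }\sigma\text{-packing}\},$$
$$r_k=\sup\{\|u\|_2: u\text{ is a }(\|u\|_2/\sqrt k)\text{-packing}\}.$$
Thus $b_N(\sigma)$ is the greatest height to which $N$ coefficients can be raised by pieces that noise of level $\sigma$ hides. We have $0<b_N(\sigma)\le\sigma$ for $N\le p$, and we set $b_N=0$ for $N>p$. Both sequences are nonincreasing.

By (4), a packing defines a rectangular subproblem in the sense of Donoho, Liu and MacGibbon (1990), who treated sets invariant under coordinate sign changes. The set $K$ has no such invariance. For purely quadratic $\Omega$, disjointly supported functions also appear in the higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan (2014).

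## 3. Properties

### 3.1. Local averaging

If no packing reaches a given height, then most coefficients are close to many other coefficients or to zero. The coefficients used for comparison can be chosen without knowing $\beta$.

**Proposition 1.** *Let $N\ge1$ be an integer and let $\delta>b_N(\sigma)$. Put $m=\min\{2N,\lceil\sigma^2/\delta^2\rceil\}$ and $a=4L\delta$. There exist a set $U$ of fewer than $4N$ features and random vectors $V_j\in\{0,\pm\mathbf 1_1,\dots,\pm\mathbf 1_p\}$, $j\notin U$, such that $\mathbb P(V_j=v)\le1/m$ for $v\ne0$ and*
$$\sum_{j\notin U}\mathbb E\big(|\beta_j-V_j^\top\beta|-a\big)_+\le24\,aNL\,\Omega(\beta)\qquad\text{for all }\beta\in\mathbb R^p. \tag{5}$$

In the proof, each feature tries to send one unit of traffic to $m$ destinations. Congestion is priced by the conjugates of the potentials, in an equilibrium of the kind introduced by Beckmann, McGuire and Winsten (1956). If many features fail, the equilibrium delays form a metric from which a packing can be cut.

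The cutting uses the region growing of Leighton and Rao (1999). Related dualities for flows along short paths appear in Haeupler, Räcke and Ghaffari (2022).

### 3.2. Reduction to the lasso

Locally, every set (3) is approximately contained in a lasso constraint for a small dictionary.

**Proposition 2.** *For each $0<\epsilon<1$ there is a constant $C_\epsilon$ with the following property. If $k\ge1$ is an integer and $\rho>C_\epsilon L^2r_k$, then there is a set $\mathcal A$ of at most $C_\epsilon pL$ unit vectors such that*
$$K\cap\rho\mathbb B\ \subset\ C_\epsilon L\sqrt k\,\rho\,\operatorname{conv}(\pm\mathcal A)+\epsilon\rho\mathbb B. \tag{6}$$

The proof combines Proposition 1 with dyadic truncation, as used for Sobolev inequalities by Bakry et al. (1995).

## 4. Minimax rates

### 4.1. Orthogonal design

If $X^\top X=I$, model (1) reduces to $y=\beta^*+\sigma\xi$ in $\mathbb R^p$. For a finite set $\mathcal D$ of unit vectors, let
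$$\hat\beta\in\operatorname*{argmin}_{\beta\in K}\ \max_{g\in\mathcal D}|g^\top(y-\beta)|,\qquad Z=\max_{g\in\mathcal D}|g^\top\xi|. \tag{7}$$
This is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020). Our contribution is the construction of $\mathcal D$.

**Theorem 1.** *Let $\sigma>0$ and $b_N=b_N(\sigma)$.*

1. *For every estimator $\tilde\beta$ and every $N\le p$,*
$$\sup_{\beta^*\in K}\mathbb E\,\#\{j:|\tilde\beta_j-\beta_j^*|\ge b_N/2\}\ge0.3N.$$
2. *There is a set $\mathcal D$ of at most $pL$ unit vectors, depending only on $\Omega$ and $\sigma$, such that for all $\beta^*\in K$ and all $\xi\in\mathbb R^p$,*
$$(\hat\beta-\beta^*)_{(i)}\le52\,(L+Z)\,b_{\lceil i/(52L)\rceil},\qquad i=1,\dots,p. \tag{8}$$

For Gaussian noise, $\mathbb EZ\le L$ and $\mathbb P(Z>L)\le pLe^{-L^2/2}$. Thus the sequence $(b_N)$ describes all the ordered errors, up to one logarithm on each axis.

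Call a norm *symmetric* if it is invariant under permutations and sign changes. For a selected set $\hat S$ and a level $t>0$, a *selection mistake* is a feature $j\in\hat S$ with $\beta_j^*=0$, or a feature $j\notin\hat S$ with $|\beta^*_j|\ge t$.

**Corollary 1.** *The single estimator of Theorem 1 has the following properties.*

1. *For every symmetric norm, with $M=\max_{N\le p}b_N\|\mathbf 1_1+\dots+\mathbf 1_N\|$,*
$$0.15M\le\inf_{\tilde\beta}\sup_{\beta^*\in K}\mathbb E\|\tilde\beta-\beta^*\|\le\sup_{\beta^*\in K}\mathbb E\|\hat\beta-\beta^*\|\le CL^3M.$$
*For the $\ell^q$-norm, $1\le q\le\infty$, the factor $L^3$ improves to $L^{1+2/q}$.*
2. *Let $\nu(t)=\#\{N:b_N\ge t\}$. The worst-case expected number of mistakes of any selector is at least $0.3\,\nu(2t)$. On the event $Z\le L$, the set $\{j:|\hat\beta_j|\ge t/2\}$ makes at most $52L\,\nu(t/(208L))$ mistakes, for every $t>0$.*

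### 4.2. Gaussian design

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\xi$, with $\chi^{-1}I\preceq\Sigma\preceq\chi I$. We allow $\sigma=0$. Define
$$R_n=\min_{1\le k\le n}\max\big\{r_k,\ \sigma\sqrt{(k-1)/n}\big\}.$$

**Theorem 2.** *The following statements hold with constants depending only on $\chi$.*

1. *Let $0<\rho<R_{4n}$. For every estimator based on $n$ observations, even one that knows $\Sigma$, there is $\beta^*\in K\cap\rho\mathbb B$ with $\mathbb P(\|\tilde\beta-\beta^*\|_2\ge c\rho)\ge c$.*
2. *Let $\rho_0>0$ and let $T\ge1$ be an integer. There is an estimator that uses $CL^3nT$ observations, does not use $\Sigma$, and satisfies*
$$\|\hat\beta-\beta^*\|_2\le\max\{2^{-T}\rho_0,\ CL^2R_n\}$$
*with probability at least $1-T/p^2$, for every $\beta^*\in K\cap\rho_0\mathbb B$.*
3. *Suppose also that $\Sigma$ is known and $\max\{2^{-T}\rho_0,R_n\}\le\sigma$. With $CL^3n$ further observations, one obtains (8) with $b_N=b_N(\sigma/\sqrt n)$ and $Z\le L$, with probability at least $1-(T+1)/p^2$. For $n$ observations, the lower bounds of Section 4.1 hold with this same sequence $(b_N)$, up to constants.*

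For (2), one may take $\rho_0=s/\alpha$. The number of observations needed is therefore governed by the number of bumps that the constraint permits. This can be far smaller than the number of active features.

## 5. Computation

Suppose that the potentials are quadratic or piecewise linear and that the input is rational. The proof of Proposition 1 is then a polynomial-time algorithm. Each of its at most $L$ rounds solves problem (A.1) below. Written with one arc flow per feature, this is a linear or convex quadratic program of polynomial size, which can be solved exactly [Kozlov, Tarasov and Khachiyan (1979)]. Decomposing the flows into paths and discarding cycles gives the laws of the $V_j$.

The numbers $b_N$ and $r_k$ need not be known. Say that the construction *succeeds* if every round at least halves the set $U$. Success can be observed, and it implies (5), respectively (6). The hypotheses of the two propositions serve only to guarantee success.

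For Theorem 1, try $\delta=2\sigma,\sigma,\sigma/2,\dots$, stopping at the first value $\delta\le\sigma$ with $\sum_j\Omega(\delta\mathbf 1_j)\le1$. This last value is at most $b_p$. For each $N$, keep the smallest $\delta$ for which the construction succeeds and (A.7) holds. It is at most $2b_N$.

The remaining steps are explicit conic quadratic programs. Approximate solutions of these affect only the constants.

A general potential may be replaced by its linear interpolant at $0$ and at the points where it equals $1,\frac12,\frac14,\dots$, down to a value at most $1/(2|E|)$. Extend the interpolant linearly. Where $\phi_e\le1$, it lies between $\phi_e$ and $2\phi_e+1/(2|E|)$, and elsewhere both exceed $1$. Hence $K$, $b_N$ and $r_k$ change only by constant factors.

## 6. The structured elastic net

Write (2) as $\|\beta\|_1/A+\beta^\top\Lambda\beta/B^2\le1$. Let $q_j(t)=(e^{-2t\Lambda})_{jj}$. For positive weights, this is the probability that the random walk started at $j$ is at $j$ at time $2t$. Put
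$$\Psi=\inf_{t,\tau>0}\Big\{tB^2+\tau A+\sigma^2\sum_{j:\ \sigma^2q_j(t)>\tau^2}q_j(t)\Big\}.$$

**Theorem 3.** *For orthogonal design and every signed weighted graph,*
$$\frac{c\,\Psi}{L}-\sigma^2\ \le\ \inf_{\tilde\beta}\sup_{\beta^*\in K}\mathbb E\|\tilde\beta-\beta^*\|_2^2\ \le\ C\sqrt L\,\Psi+2\sigma^2 .$$
*The upper bound is attained by coordinatewise soft thresholding of $e^{-t\Lambda}y$.*

Up to logarithms, the graph enters only through the diagonal of its heat kernel. For example, on a $d$-dimensional torus, $q_j(t)\asymp(1+t)^{-d/2}+1/p$. If $\sigma A\ge B^2$ and $p$ is large enough, then
$$\Psi\asymp(\sigma A)^{4/(d+4)}B^{2d/(d+4)},$$
with constants depending on $d$. The $\ell^1$-constraint alone gives $\sigma A$ up to logarithms, while the risk under the quadratic constraint alone grows as a power of $p$.

## 7. Discussion

For all convex pairwise regularizers, packings determine the difficulty of estimation and selection up to logarithms, and efficient procedures lose at most logarithms. We do not claim that the exponents are optimal. Some logarithmic factor is needed in Corollary 1: for a very large $\ell^1$-ball, $b_1=\sigma$, while the minimax sup-norm risk has order $\sigma\sqrt{\log p}$.

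The theorems concern the information contained in the constraint. They do not say that penalized least squares attains the rates. They also take $\Omega$ and $\sigma$ as known, and they leave ill-conditioned designs and generalized linear models untreated. Proposition 2 is deterministic and may be useful for other loss functions.

## Supplement: Proofs

### A.1. Proof of Proposition 1

Form the double cover of the graph, with vertices $\pm\mathbf 1_j$. An edge $e$ joining $j$ and $j'$ has two lifts. One joins $\mathbf 1_j$ to $s_e\mathbf 1_{j'}$, and the other joins their negatives. Across either lift, $v\mapsto v^\top\beta$ changes by $\pm\nabla_e\beta$. Let $n_e(\gamma)$ count the lifts of $e$ on a path $\gamma$. Put
$$\kappa=24aN,\qquad\psi_e(F)=\sup_{t\ge0}\{Ft-\kappa\phi_e(t)\}.$$
The function $\psi_e$ is nonnegative, nondecreasing, convex, lower semicontinuous and finite near $0$.

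Start with $U=\{1,\dots,p\}$, and perform the following round while $|U|\ge4N$.

*Step 1: The equilibrium.* Assign masses $x_\gamma\ge0$ to the simple paths starting at the vertices $\mathbf 1_j$, $j\in U$, including paths with no edges. For each $j$, impose two capacities:

- the paths starting at $\mathbf 1_j$ carry total mass at most $1$;
- the paths from $\mathbf 1_j$ to any given $v\ne-\mathbf 1_j$ carry mass at most $1/m$.

Under these restrictions,
$$\text{maximize }\ a\sum_\gamma x_\gamma-\sum_e\psi_e(F_e)\quad\text{subject to}\quad F_e\ge\sum_\gamma x_\gamma n_e(\gamma). \tag{A.1}$$
By monotonicity and compactness, there is a maximizer at which the displayed constraints are equalities. Slater's condition holds, so these constraints have Lagrange multipliers $\ell_e\ge0$.

Write $\ell(\gamma)=\sum_en_e(\gamma)\ell_e$. Then $x$ maximizes $\sum_\gamma x_\gamma(a-\ell(\gamma))$ subject to the capacities. In particular, every path with positive mass has $\ell(\gamma)\le a$.

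Also, $F_e$ maximizes $\ell_eF-\psi_e(F)$. By conjugacy, $\psi_e(F_e)=\ell_eF_e-\kappa\phi_e(\ell_e)$. The definition of $\psi_e$ now gives
$$F_e(t-\ell_e)_+\le\kappa\phi_e(t)\qquad(t\ge0), \tag{A.2}$$
and $\psi_e\ge0$ gives
$$\kappa\sum_e\phi_e(\ell_e)\le\sum_eF_e\ell_e=\sum_\gamma x_\gamma\ell(\gamma)\le a|U|. \tag{A.3}$$

*Step 2: Served features.* Call $j\in U$ *served* if its paths carry total mass $1$. For such $j$, draw a path $\gamma$ according to these masses. Let $V_j$ be its endpoint, replaced by $0$ if the endpoint is $-\mathbf 1_j$. In either case,
$$|\beta_j-V_j^\top\beta|\le\sum_en_e(\gamma)|\nabla_e\beta|\le a+\sum_en_e(\gamma)(|\nabla_e\beta|-\ell_e)_+ .$$
By (A.2), the served features together contribute at most $\kappa\Omega(\beta)$ to the left side of (5). Remove them from $U$ at the end of the round.

It remains to show that at least half of $U$ is served. There are then at most $L$ rounds, and (5) follows. Suppose instead that the set $W$ of unserved features has $|W|>|U|/2$.

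*Step 3: Small balls.* Let $d$ be the shortest-path distance for the lengths $\ell_e$ in the cover. Let $\bar d(i,j)=\min_\pm d(\mathbf 1_j,\pm\mathbf 1_i)$ be the corresponding distance in the original graph.

Let $j\in W$. Every vertex at distance less than $a$ from $\mathbf 1_j$ must have exhausted its capacity for $j$, since otherwise $\sum x_\gamma(a-\ell(\gamma))$ could be increased. Hence there are at most $m-1$ such vertices, and $-\mathbf 1_j$ is not among them.

By the symmetry of the cover, each $i$ with $\bar d(i,j)<a/2$ therefore has a unique sign $\varsigma_i$ such that $d(\mathbf 1_j,\varsigma_i\mathbf 1_i)<a/2$.

*Step 4: Bumps.* Start with $W'=W$. Pick $j\in W'$ and put $W_l=\{i\in W':\bar d(i,j)\le2l\delta\}$. For some integer $0\le l\le\log_2p$ we have $|W_{l+1}|\le2|W_l|$. Call $Q=W_l$ a *core*, and define a bump $u$ by
$$u_i=\varsigma_i\,(\delta-\bar d(i,Q))_+ .$$
The signs are defined on its support, because $(2l+3)\delta<a/2$. Delete $W_{l+1}$ from $W'$ and repeat until $W'$ is empty.

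Distinct cores are more than $2\delta$ apart, so the bumps have disjoint supports. Each bump has magnitude $\delta$ on its core and squared norm at most $(m-1)\delta^2\le\sigma^2$. Each core has fewer than $2N$ elements. Together, the cores have at least $|W|/2>|U|/4\ge N$ elements.

We claim that every bump satisfies $|\nabla_eu|\le\ell_e$ for every edge. This is clear if $\ell_e\ge2\delta$ or if $u$ vanishes at both ends of $e$. Otherwise, let $e$ join $i$ and $i'$, with $u_i\ne0$. Then
$$d(\mathbf 1_j,\varsigma_is_e\mathbf 1_{i'})<(2l+3)\delta<a/2,$$
so $\varsigma_{i'}=s_e\varsigma_i$. Thus $|\nabla_eu|=\big||u_i|-|u_{i'}|\big|\le\ell_e$, as claimed.

An edge meets at most two supports. By (A.3), the sum of $\Omega(u)$ over all bumps is therefore at most $2a|U|/\kappa=|U|/(12N)$. This is at most $1/(3N)$ per core element.

Order the bumps by increasing $\Omega(u)/|Q|$, and take the shortest initial segment with at least $N$ core elements. It has fewer than $3N$ core elements, so its total cost is at most $1$. It is a $\sigma$-packing, which gives $b_N(\sigma)\ge\delta$. This contradicts the hypothesis. $\square$

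### A.2. Proof of Proposition 2

Put $\eta=\epsilon/8$. Consider the levels $t=2^i\eta\rho/p<\rho$, $i\ge0$, and let $J$ be their number. Set
$$M=\lceil\sqrt{160JL^3}/\eta^2\rceil,\qquad \sigma_0=\rho/(M\sqrt k).$$
For a suitable $C_\epsilon$ we have $J\le C_\epsilon L$ and $M\le C_\epsilon L^2$, so $\sigma_0\sqrt k>r_k$. A $\sigma_0$-packing of norm at least $\sigma_0\sqrt k$ would contradict the definition of $r_k$. Hence $Nb_N(\sigma_0)^2<k\sigma_0^2$ for every $N$.

At level $t$, put $\delta=\eta t/(4L)$, so that $a=\eta t$.

- If $\delta\le\sigma_0$, apply Proposition 1 at noise level $\sigma_0$ with $N=\lceil k\sigma_0^2/\delta^2\rceil$, and set $V_j=0$ for $j\in U$. Here $N\delta^2\le2\rho^2/M^2$.
- If $\delta>\sigma_0$, set $V_j=\mathbf 1_j$ for all $j$.

Denote the resulting vectors by $V_j^t$. In both cases, $\mathbb P(V_j^t=v)\le\delta^2/\sigma_0^2$ for $v\ne0$. Define $c^{t,i}\in\mathbb R^p$ by $c^{t,i}_j=\mathbb E(V_j^t)_i$. Let $\mathcal A$ consist of the nonzero $c^{t,i}$, normalized.

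Fix $\beta\in K\cap\rho\mathbb B$. Put
$$\theta_t(x)=\operatorname{sign}(x)\min\{(|x|-t)_+,t\},\qquad f^t_j=\theta_t(\beta_j).$$
Then $\|\beta-\sum_tf^t\|_2\le\eta\rho$. Since $\theta_t$ is odd, $(V_j^t)^\top f^t=\theta_t((V_j^t)^\top\beta)$. Let $I_j^t$ be the indicator of $|\beta_j|>t/2$, and put
$$w_j^t=\big(\mathbb E|f_j^t-(V_j^t)^\top f^t|-\eta tI_j^t\big)_+\le2t .$$

At levels with $\delta>\sigma_0$, these numbers vanish. At the other levels, $w_j^t\le t$ for $j\in U$. For $j\notin U$, the number $w_j^t$ is at most the $j$th term of (5). If $I_j^t=1$, this holds because $\theta_t$ is $1$-Lipschitz. If $I_j^t=0$, it holds because $f_j^t=0$ and $|\theta_t(x)|\le(|x-\beta_j|-t/2)_+$. Consequently,
$$t\sum_jw_j^t\le(24\eta L+4)Nt^2\le5LNt^2\le\frac{160L^3\rho^2}{\eta^2M^2},$$
and summing over the levels gives
$$\sum_{t,j}tw_j^t\le\eta^2\rho^2. \tag{A.4}$$

Approximate $\beta$ by $\beta'=\sum_{t,i}f_i^tc^{t,i}$, whose $j$th entry is $\sum_t\mathbb E(V_j^t)^\top f^t$. Since the levels are dyadic,
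$$\sum_ttI_j^t\le4|\beta_j|,\qquad\Big(\sum_tw_j^t\Big)^2\le2\sum_tw_j^t\sum_{t'\le t}w_j^{t'}\le8\sum_ttw_j^t .$$
With (A.4), this gives $\|\beta-\beta'\|_2\le(1+4+\sqrt8)\eta\rho\le\epsilon\rho$.

It remains to bound the coefficients of $\beta'$. We have
$$\|c^{t,i}\|_2\le\frac\delta{\sigma_0}\|c^{t,i}\|_1^{1/2}\le\frac\delta{2\sigma_0}(1+\|c^{t,i}\|_1),$$
$$\sum_i|f_i^t|\,\|c^{t,i}\|_1\le\sum_j\mathbb E|(V_j^t)^\top f^t|\le\sum_j(2tI_j^t+w_j^t).$$
Now use $|f_j^t|\le tI_j^t$, $\delta\le t/(32L)$ and $\sum_tt^2I_j^t\le\frac{16}3\beta_j^2$ to get
$$\sum_{t,i}|f_i^t|\,\|c^{t,i}\|_2\le\frac1{64L\sigma_0}\sum_{t,j}(3t^2I_j^t+tw_j^t)\le\frac{\rho^2}{L\sigma_0}=\frac ML\sqrt k\,\rho.\qquad\square$$

### A.3. Proof of Theorem 1

*Part 1.* Let $u$ be a $\sigma$-packing. Take $\beta^*=\frac12\sum\eta_iu^i$ with independent uniform signs, which lies in $K$ by (4). Given the other signs, every test for $\eta_i$ errs with probability at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function.

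For $j$ in the support of $u^i$, apply this to the test $\operatorname{sign}(\tilde\beta_ju_j)$. We obtain
$$\mathbb P(|\tilde\beta_j-\beta_j^*|\ge|u_j|/2)\ge0.3. \tag{A.5}$$
Choose $u$ with $u_{(N)}=b_N$ and sum over its $N$ largest entries.

*Part 2.* Let $\omega(h)=\max\{h^\top\beta:\beta\in K\cap\sigma\mathbb B\}$. This is the modulus of continuity of Donoho (1994). Since $0$ is interior to both sets, the support function of their intersection is an exact infimal convolution [Rockafellar (1970), Corollary 16.4.1]. Thus there are a unit vector $g=g(h)$ and $\lambda\ge0$ with $\omega(h)=\lambda\sigma+\sup_{\beta\in K}(h-\lambda g)^\top\beta$. It follows that
$$|h^\top\beta|\le\omega(h)\max\{1,|g(h)^\top\beta|/\sigma\}\qquad(\beta\in K). \tag{A.6}$$

For every power of two $N\le p/(26L)$, apply Proposition 1 with $\delta=2b_N$. Fix $j\notin U$. We claim that there is a weight $w=w(V_j)\in[0,2]$ with $\mathbb Ew=1$ such that $h_j=\mathbb E[wV_j]$ satisfies
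$$\omega(h_j)\le2\delta. \tag{A.7}$$

Any $\beta\in K\cap\sigma\mathbb B$ is a packing with one piece. The number of its entries exceeding $2\delta$ in magnitude is therefore at most $\min\{N,\sigma^2/(4\delta^2)\}\le m/2$. Hence the event $V_j^\top\beta\le2\delta$ has probability at least $1/2$. Its normalized indicator is an admissible weight with $\mathbb E[wV_j^\top\beta]\le2\delta$. The minimax theorem for this bilinear function on compact convex sets gives one weight that works for all $\beta$. This proves the claim.

Let $\mathcal D$ consist of all these vectors $g(h_j)$ and of $g(\mathbf 1_1),\dots,g(\mathbf 1_p)$. Then $|\mathcal D|\le pL$. By (A.6) with $h=\mathbf 1_j$, the criterion in (7) is coercive on $K$, so a minimizer exists.

The vector $\Delta=(\hat\beta-\beta^*)/2$ lies in $K$. Comparing the criterion at $\hat\beta$ and at $\beta^*$ gives $|g^\top\Delta|\le\sigma Z$ for all $g\in\mathcal D$. Since $\omega(\mathbf 1_j)\le b_1$, we get $\|\Delta\|_\infty\le b_1\max\{1,Z\}$. This proves (8) for $i<26L$.

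For $i\ge26L$, take the largest power of two $N\le i/(26L)$. Let $z_j$ be the $j$th term of (5), evaluated at $\Delta$. For $j\notin U$,
$$|\Delta_j|\le\mathbb E\big[w|\Delta_j-V_j^\top\Delta|\big]+|h_j^\top\Delta|\le a+2z_j+2\delta(1+Z).$$
Fewer than $4N+24NL\le i$ features lie in $U$ or have $z_j>a$. All the others satisfy
$$|\Delta_j|\le13(L+Z)\delta\le26(L+Z)b_N .$$
Since $N\ge\lceil i/(52L)\rceil$, (8) follows. $\square$

### A.4. Proof of Corollary 1

*Part 1.* A symmetric norm is monotone in the absolute entries. By Jensen's inequality and (A.5), the Bayes risk is at least $0.15\|u\|$ for every $\sigma$-packing $u$. This gives the lower bound.

For the upper bound, group the indices $i$ in (8) according to the power of two $N$ with $N\le\lceil i/(52L)\rceil<2N$. There are at most $L$ groups, and the group of $N$ has at most $104LN$ elements. The vector $(b_{\lceil i/(52L)\rceil})_i$ thus has norm at most $104L^2M$. For the $\ell^q$-norm, the bound is $(104L^2)^{1/q}M$. Finally, $\mathbb EZ\le\sqrt{2\ln(2pL)}\le L$.

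*Part 2.* For the lower bound, repeat the argument for (A.5) with $\eta_i$ uniform on $\{0,1\}$. Use a packing that has $\nu(2t)$ entries of magnitude at least $2t$, and use the selection of feature $j$ as the test.

For the upper bound, each mistake requires an estimation error of at least $t/2$. If there are $i\ge1$ mistakes, then (8) gives $b_{\lceil i/(52L)\rceil}\ge t/(208L)$. This is the stated bound on $i$. $\square$

### A.5. Proof of Theorem 2

*Part 1.* Let $k$ be the largest integer in $[1,4n]$ with $\sigma^2(k-1)\le4n\rho^2$. Then $r_k>\rho$. After shrinking, we have a packing of norm $\rho$ whose pieces have norm at most $\rho/\sqrt k$.

Suppose that $k<4n$. The pieces then have norm at most $\sigma/\sqrt n$. Under the prior of Section A.3, two laws that differ in one sign have Kullback–Leibler divergence at most $\chi/2$. By the Bretagnolle–Huber inequality, (A.5) holds with $e^{-\chi/2}/4$ in place of $0.3$. The expected error is therefore at least $c\rho$. We may project the estimator onto $(\rho/2)\mathbb B$, after which its error is at most $\rho$. The bound in probability follows.

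Suppose that $k=4n$. Merge pieces greedily into groups with squared norms in $[\rho^2/(4n),\rho^2/(2n))$. This produces at least $2n$ groups. Shrink $2n$ of them to orthogonal vectors $v^i$ of norm $\rho/\sqrt{4n}$. Let $\beta^*=\frac12\sum\eta_iv^i$, with $\eta$ uniform on $[-1,1]^{2n}$. By (4), $\beta^*\in K$.

Condition on $X$, on $\xi$ and on any randomization. The induced estimate $\tilde\eta$ is then a function of an orthogonal projection of $\eta$ of rank $n$, and this projection has norm at most $\sqrt{2n}$. An $n$-dimensional ball of radius $x\sqrt n$ has volume at most $(\sqrt{2\pi e}\,x)^n$. By Fubini's theorem, the part of the cube on which $\|\tilde\eta-\eta\|_2\le\sqrt n/13$ has volume at most
$$(2\pi e\sqrt2/13)^n<2^n .$$
The cube has volume $4^n$. So $\|\tilde\beta-\beta^*\|_2\ge\rho/52$ with probability at least $1/2$.

*Part 2.* We use stages with shrinking radius and fresh data, as in Agarwal, Negahban and Wainwright (2012). Put $\epsilon=1/(6\chi)$ and $n'=\lceil C'L^3n\rceil$, with $C'$ large. Start with $\hat\beta=0$ and $\rho=\rho_0/2$. We maintain the invariant
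$$\hat\beta\in K,\qquad\|\hat\beta-\beta^*\|_2\le2\rho .$$

At each stage, stop if $n\rho^2<\sigma^2$. Otherwise put $k=\min\{n,\lceil n\rho^2/\sigma^2\rceil\}$, with $k=n$ if $\sigma=0$. Then $\sigma^2k\le2n\rho^2$. Run the construction of Proposition 2, and stop if it does not succeed. If it succeeds, use $n'$ fresh observations to compute the least squares estimate $\tilde\beta$ over
$$\mathcal S=\hat\beta+2\big(C_\epsilon L\sqrt k\,\rho\operatorname{conv}(\pm\mathcal A)\cap2\rho\mathbb B\big).$$
Replace $\hat\beta$ by the Euclidean projection of $\tilde\beta$ onto $K$, and halve $\rho$. Perform at most $T$ stages.

We check the invariant, conditionally on the earlier stages. Applying (6) to $(\beta^*-\hat\beta)/2$ gives $\beta^\circ\in\mathcal S$ with $\|\beta^\circ-\beta^*\|_2\le2\epsilon\rho$. By the definition of $\tilde\beta$,
$$\|X(\tilde\beta-\beta^*)\|_2^2\le\|X(\beta^\circ-\beta^*)\|_2^2+2\sigma\xi^\top X(\tilde\beta-\beta^\circ). \tag{A.8}$$
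Conditioning on $\xi$ and taking a union bound gives $\max_{g\in\mathcal A}|\xi^\top Xg|\le C\sqrt{n'L}$ with probability at least $1-p^{-2}/2$. The last term of (A.8) is then at most
$$C\sigma L^{3/2}\sqrt{kn'}\,\rho\le\epsilon^2n'\rho^2.$$

Next we use the matrix deviation inequality [Liaw et al. (2017)]. Let $G$ be a standard Gaussian matrix with $n'$ rows, and let $\mathcal T\subset r\mathbb B$ have Gaussian width $w$. With probability at least $1-2e^{-x^2}$,
$$\sup_{v\in\mathcal T}\big|\|Gv\|_2-\sqrt{n'}\|v\|_2\big|\le C(w+xr).$$
For $\mathcal T=\Sigma^{1/2}(\mathcal S-\beta^*)$, we may take $r=6\sqrt\chi\rho$, and $w\le CL^{3/2}\sqrt k\rho$. With $x=L$, the right side is at most $\epsilon\rho\sqrt{n'}$. Inserting both bounds in (A.8) yields
$$\chi^{-1/2}\|\tilde\beta-\beta^*\|_2\le2\sqrt\chi\,\epsilon\rho+3\epsilon\rho .$$
Thus $\|\tilde\beta-\beta^*\|_2\le5\rho/6$. Projection onto $K$ does not increase this error. So each stage preserves the invariant with probability at least $1-p^{-2}$.

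After $T$ stages, the error is at most $2^{-T}\rho_0$. It remains to consider an early stop. Let $k^*$ attain the minimum in $R_n$.

- If $k^*=1$, then $K\subset R_n\mathbb B$, and the error is at most $2R_n$.
- If $\rho\le R_n$, the invariant gives the same bound.
- Otherwise $n\rho^2\ge\sigma^2$ and $k^*\le k$. The stop was then caused by the construction, so $\rho\le C_\epsilon L^2r_k\le C_\epsilon L^2R_n$.

*Part 3.* On the event of Part 2, $\|\hat\beta-\beta^*\|_2\le CL^2\sigma$. From $n'$ fresh observations, form
$$y'=\hat\beta+\Sigma^{-1}X^\top(y-X\hat\beta)/n'.$$
For a unit vector $g$, the variable $g^\top(y'-\beta^*)$ is an average of independent centered products of two Gaussians. Their standard deviations are at most $\sqrt\chi$ and $CL^2\sigma$.

Take $\mathcal D$ from Theorem 1 at noise level $\sigma/\sqrt n$. Bernstein's inequality and a union bound give, with probability at least $1-p^{-2}$,
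$$\max_{g\in\mathcal D}|g^\top(y'-\beta^*)|\le CL^2\sigma\sqrt{L/n'}\le L\sigma/\sqrt n .$$
Apply the deterministic bound (8) to $y'$. The lower bounds follow as in Sections A.3 and A.4, using the two-point bound from Part 1. $\square$

### A.6. Proof of Theorem 3

Put $P=e^{-t\Lambda}$ and $q_j=q_j(t)=\|P\mathbf 1_j\|_2^2\le1$. Let $S=\{j:\sigma^2q_j>\tau^2\}$. For large $l$, the matrix $I-t\Lambda/l$ has absolute column sums $1$. Hence $P$ is a contraction in $\ell^1$.

*Upper bound.* We have $\|P\beta^*\|_1\le A$. Since $(1-e^{-x})^2\le x$, we also have $\|P\beta^*-\beta^*\|_2^2\le tB^2$.

Keep $(Py)_j$ for $j\in S$, and soft-threshold the other entries at $\lambda=\tau\sqrt{2\ln p}$. For an $N(\theta,v^2)$ observation, soft thresholding has risk at most $v^2e^{-\lambda^2/(2v^2)}+\min\{\theta^2,v^2+\lambda^2\}$ [Donoho and Johnstone (1994)]. Outside $S$ we have $v\le\min\{\sigma,\tau\}$. The total risk is therefore at most
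$$2tB^2+2\sigma^2\sum_{j\in S}q_j+2\sigma^2+2\tau A\sqrt{1+2\ln p}.$$
Optimize over $t$ and $\tau$.

*Lower bound.* Put $k=\lfloor\Psi/(8L\sigma^2)\rfloor$. It suffices to show that the risk is at least $ck\sigma^2$ when $k\ge1$.

Take $t=\Psi/(4B^2)$ and $\tau=\Psi/(4A)$. The definition of $\Psi$ gives $\sigma^2\sum_{j\in S}q_j\ge\Psi/2$. Delete from $S$ the features with $q_j<1/p$. The remaining sum of the $q_j$ is at least $4Lk-1\ge2k$.

For $j\in S$, the unit vector $v^j=P\mathbf 1_j/\sqrt{q_j}$ satisfies
$$\|v^j\|_1\le\sigma/\tau,\qquad 2t\,(v^j)^\top\Lambda v^j\le\ln\big((v^j)^\top e^{2t\Lambda}v^j\big)=\ln(1/q_j)\le\ln p .$$
The second bound is Jensen's inequality. Arora, Barak and Steurer (2015) use return probabilities in a similar way.

We have $\sum_{j\in S}q_jv^j(v^j)^\top\preceq P^2\preceq I$. So, for any orthogonal projection $\Pi$ of rank less than $k$, some $j\in S$ has $\|\Pi v^j\|_2^2\le1/2$. We can therefore choose $j_1,\dots,j_k$ such that each $v^{j_i}$ is at distance at least $1/\sqrt2$ from the span of its predecessors.

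Let $\beta=\sigma\sum_i\eta_iv^{j_i}$, with $\eta$ uniform on $[-1,1]^k$. This vector is uniform on a set of $k$-dimensional volume at least $(\sqrt2\sigma)^k$. Moreover,
$$\|\beta\|_1\le\frac{k\sigma^2}\tau\le\frac A2,\qquad\mathbb E\beta^\top\Lambda\beta\le\frac{k\sigma^2\ln p}{6t}\le\frac{B^2}4,\qquad\mathbb E\|\beta\|_2^2=\frac{k\sigma^2}3 .$$
By Markov's inequality, $\mathbb P(\beta\in K)\ge1/2$.

Let $\beta^*$ have the law of $\beta$ conditioned on this event. Its $k$-dimensional differential entropy is at least $k\ln(\sigma/\sqrt2)$. Its mutual information with $y$ is at most $\mathbb E\|\beta^*\|_2^2/(2\sigma^2)\le k/3$. Gaussian laws maximize entropy for a given second moment, so every estimator satisfies
$$\mathbb E\|\tilde\beta-\beta^*\|_2^2\ge\frac k{2\pi e}\cdot\frac{\sigma^2}2e^{-2/3}=ck\sigma^2.\qquad\square$$
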